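\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Relative Stability in the Sup-norm for Coupled Parabolic PDEs with Homogeneous Nonlinearities and Distinct Diffusivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when \emph{relative equi-stability} (RES), that is, uniformly continuous dependence on disturbances in the sup-norm, passes from one parabolic PDE to $k$ coupled ones. The coupling is $C^1$, odd and homogeneous of degree $r>1$. It acts either in the domain or, in dimension $n\geq2$, through a Robin boundary condition. We prove that RES forces the stability of an explicit finite dimensional switched linear system. Suppose in addition that the diffusivities are pairwise distinct, and that the coupling is strongly connected and either cooperative or isotropic in each subsystem. Then RES is equivalent to weighted diagonal dominance of the Jacobian. For Robin conditions and $n\geq2$, its failure is already produced by boundary disturbances on an arbitrarily small patch. In particular, the monotone damping $|u|^{r-1}u$, which is always input-to-state stable in the spatial sup-norm, is RES if and only if $k\leq\big(\frac{r+1}{r-1}\big)^2$, however close the $k$ distinct diffusivities are. In contrast, on an interval with constant diffusivities, every monotone $C^1$ boundary coupling is RES with linear gains. An application to cascades is given.
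\end{abstract}

\section{Introduction}

Input-to-state stability (ISS) \cite{Sontag} bounds the state of a system by its initial value and its inputs. For parabolic PDEs, the theory now covers interconnections and boundary inputs; see, e.g., \cite{DM,MKK}. Estimates in the spatial sup-norm for nonlinear scalar equations were obtained in \cite{KK,ZZD}. Zheng, Zhu and Dashkovskiy \cite{ZZD} derive them from \emph{relative stability}. They show that, if the nonlinearity $h$ is monotone, then two solutions with the same initial value differ in the sup-norm by at most a constant times the difference of their disturbances. The constant depends neither on $h$ nor on the size of the disturbances. They then apply this to linearly coupled cascades, in which each subsystem has its own diffusivity.

Monotonicity, $(h(p)-h(\bar p))\cdot(p-\bar p)\geq0$, makes equal sense for vectors, and it still gives relative stability in the $L^2$-norm under Robin conditions. It is therefore natural to ask \emph{which nonlinear couplings of subsystems with different diffusivities are relatively stable in the sup-norm}. The first test case is $h(u)=|u|^2u$.

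A sufficient condition is known. If the Jacobian of $h$ is diagonally dominant by rows, up to weights, then the system contracts in a weighted maximum norm for all diffusivities; see Aminzare and Sontag \cite{AS}. Conditions of this type are necessary for a region to be \emph{exactly} invariant \cite{CCS}, or for a maximum modulus principle with constant one \cite{KM}. This does not exclude an estimate with a larger constant. Indeed, for a bounded time-independent linear coupling, dissipativity in any $\ell^p$-norm gives a semigroup that is bounded in $L^\infty$ \cite{DG}. On the negative side, unequal diffusivities can destroy sup-norm bounds in systems that dissipate mass, as shown by the examples of Pierre and Schmitt \cite{PS}; see also the linear example of Herrero, Lacey and Vel\'azquez \cite{HLV}. These are the closest precursors of our instability results. They are particular constructions and give no criterion for a prescribed nonlinearity.

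This paper gives an exact criterion for a class of super-linear homogeneous couplings. In this class, \emph{any} finite bound on the difference of solutions with close disturbances, even over a short time, implies diagonal dominance. To our knowledge, no converse of this kind was known. For $h(u)=|u|^2u$, relative stability holds with four distinct diffusivities and fails with five.

The mechanism is as follows. At a given point, each subsystem averages the past against its own heat kernel. Far in the tails, the ratio of two such kernels is arbitrarily large, however close the diffusivities are. This one-sided comparison of kernels is familiar from \cite{MP,HLV}. We add the same large pulse to both disturbances, which switches on a chosen Jacobian $h'(p)$ at a chosen place in the tails. By homogeneity this can be done at arbitrarily small scales, and hence arbitrarily often.

Our contributions are:
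\begin{enumerate}[(i)]
\item a necessary condition for relative stability of odd homogeneous couplings, in terms of a switched linear ODE (Theorem~\ref{T1});
\item the equivalence of relative stability and weighted diagonal dominance, when such a coupling is strongly connected and isotropic or cooperative, and the diffusivities are distinct (Theorem~\ref{T2});
\item a proof that boundary coupling on an interval, which is excluded from (i) and (ii), is a true exception (Theorem~\ref{T3});
\item exact thresholds for two families of dampings and for cyclic cascades with power-law links.
\end{enumerate}

Section~\ref{S2} states the main results. Sections~\ref{S3} and~\ref{S4} treat the examples and the cascades, and Section~\ref{S5} lists what is left open. The main results are proved in the Appendix.

\medskip\noindent\textbf{Notations.} $\Omega\subset\R^n$, $n\geq1$, is a bounded domain with smooth boundary and outer normal $\nu$. We put $\R_+:=(0,\infty)$, $Q_T:=\Omega\times(0,T)$ and $\partial_lQ_T:=\partial\Omega\times(0,T)$. The Euclidean norm is $|\cdot|$, and $\mathcal K$ is the class of continuous strictly increasing functions on $[0,\infty)$ vanishing at $0$. A matrix $B$ is \emph{accretive} for a norm $\|\cdot\|$ if $\|e^{-tB}\xi\|\leq\|\xi\|$ for all $\xi$ and all $t\geq0$. By the Lie product formula, the accretive matrices for a given norm form a closed convex cone.

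\section{Problem setting and main results}\label{S2}

\subsection{Problem formulation and well-posedness}

The state is $u=(u_1,\dots,u_k)\in\R^N$, where $u_j\in\R^{N_j}$ is the state of the $j$-th subsystem. Let $a_j\in C^1(\overline\Omega;\R_+)$, $c_j\in C(\overline\Omega;\R_+)$ and $m_j\in C(\partial\Omega;\R_+)$. Put
\[
\sL_j[z]:=z_t-\operatorname{div}(a_j\nabla z)+c_jz,
\]
and let either $\sB_j[z]:=a_j\partial_\nu z+m_jz$ for all $j$ (Robin), or $\sB_j[z]:=z$ for all $j$ (Dirichlet). We write $\sL[u]:=(\sL_j[u_j])_j$ and $\sB[u]:=(\sB_j[u_j])_j$. Let $\underline c:=\min_{j,x}c_j$ and $\underline m:=\min_{j,x}m_j$, with $\underline m:=1$ in the Dirichlet case.

Given $h\in C^1(\R^N;\R^N)$ with $h(0)=0$, we study the system coupled in the domain,
\begin{equation}
\sL[u]+h(u)=f\ \text{ in }Q_T,\qquad \sB[u]=d\ \text{ on }\partial_lQ_T,\qquad u(\cdot,0)=u^0,\tag{$\Sigma_\Omega$}
\end{equation}
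and, for the Robin operator only, the system coupled on the boundary,
\begin{equation}
\sL[u]=f\ \text{ in }Q_T,\qquad \sB[u]+h(u)=d\ \text{ on }\partial_lQ_T,\qquad u(\cdot,0)=u^0.\tag{$\Sigma_\partial$}
\end{equation}
The data $u^0,f,d$ are continuous on the closures of their domains. A \emph{solution on $[0,T]$} is a weak solution that is continuous on $\overline{Q_T}$. In the Robin case it belongs to $L^2(0,T;H^1(\Omega))$. In the Dirichlet case it belongs to $L^2(0,T;H^1_{\rm loc}(\Omega))$ and takes its boundary values pointwise, and we require $u^0=d(\cdot,0)$ on $\partial\Omega$.

We use the standard facts that each scalar linear problem with such data has exactly one solution, and that it obeys the comparison principle \cite{LSU,Nittka}.

\begin{proposition}\label{P1}
Each of $(\Sigma_\Omega)$ and $(\Sigma_\partial)$ has a unique maximal solution. It can be continued as long as it stays bounded.
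\end{proposition}

\subsection{Notions on relative stability}

For two solutions $u,v$ on $[0,T]$ with disturbances $(f,d)$ and $(\bar f,\bar d)$, put
\[
E_f:=\sup_{Q_T}|\bar f-f|,\qquad E_d:=\sup_{\partial_lQ_T}|\bar d-d|.
\]

\begin{definition}[\cite{ZZD}]
The following conditions refer to all $T>0$ and all solutions $u,v$ on $[0,T]$ with a common initial value. The system is
\begin{enumerate}[(i)]
\item \emph{relatively equi-stable} (RES) if for each $\varepsilon>0$ there is $\delta>0$ such that $E_f+E_d<\delta$ implies $\sup_{Q_T}|v-u|<\varepsilon$;
\item \emph{relatively $\mathcal K$-equi-stable} (RKES) if $\sup_{Q_T}|v-u|\leq\gamma_f(E_f)+\gamma_d(E_d)$ with fixed $\gamma_f,\gamma_d\in\mathcal K$;
\item \emph{relatively Lipschitz-equi-stable} (RLES) if (ii) holds with linear $\gamma_f,\gamma_d$.
\end{enumerate}
\end{definition}

Our necessary conditions need much less than RES.

\begin{definition}\label{D2}
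Let $O$ be a neighborhood of $x_0\in\overline\Omega$. A disturbance $(f,d)$ is \emph{localized} if it vanishes outside $O$, and moreover $d\equiv0$ when $x_0\in\Omega$, and $f\equiv0$ when $x_0\in\partial\Omega$. The system is \emph{relatively bounded at $x_0$} if there are $O$ and $T,\delta,L>0$ such that $\sup_{Q_T}|v-u|\leq L$ for all solutions $u,v$ on $[0,T]$ with zero initial values, localized disturbances and $E_f+E_d\leq\delta$.
\end{definition}

Thus RLES $\Rightarrow$ RKES $\Rightarrow$ RES $\Rightarrow$ relative boundedness at every point. We call the system \emph{exponentially ISS} (EISS) if there are $C,\omega>0$ such that all solutions satisfy
\[
\sup_\Omega|u(\cdot,T)|\leq C\Big(e^{-\omega T}\sup_\Omega|u^0|+\sup_{Q_T}|f|+\sup_{\partial_lQ_T}|d|\Big).
\]

The next statement is the known sufficient condition (cf.\ \cite{AS,CCS}), written with disturbances.

\begin{proposition}\label{P2}
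Let $\|\xi\|:=\max_j\|\xi_j\|_j$, where $\|\cdot\|_j$ is any norm on $\R^{N_j}$. Suppose that $h'(p)$ is accretive for $\|\cdot\|$ for all $p\in\R^N$. Then the solutions of $(\Sigma_\Omega)$ and $(\Sigma_\partial)$ are global, and for $0\leq\omega<\underline c$ any two of them satisfy
\begin{equation}\label{contr}
\sup_\Omega\|(v-u)(\cdot,T)\|\leq\max\Big\{e^{-\omega T}\sup_\Omega\|v^0-u^0\|,\ \frac{\sup_{Q_T}\|\bar f-f\|}{\underline c-\omega},\ \frac{\sup_{\partial_lQ_T}\|\bar d-d\|}{\underline m}\Big\}.
\end{equation}
In particular, both systems are RLES and EISS.
\end{proposition}

\subsection{Main stability results}

In the first two theorems, $h$ is odd and homogeneous of some degree $r>1$:
\begin{equation}\label{hom}
h(\theta p)=|\theta|^{r-1}\theta\,h(p)\qquad\text{for all }\theta\in\R,\ p\in\R^N.
\end{equation}
Consequently $h'(\theta p)=|\theta|^{r-1}h'(p)$. We call a point $x_0$ \emph{admissible} in each of the following cases:
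\begin{enumerate}
\item[(A)] the system is $(\Sigma_\Omega)$ with either boundary condition, $n\geq1$, and $x_0\in\Omega$;
\item[(B)] the system is $(\Sigma_\Omega)$ with the Robin condition, $n\geq2$, and $x_0\in\partial\Omega$;
\item[(C)] the system is $(\Sigma_\partial)$, $n\geq2$, and $x_0\in\partial\Omega$.
\end{enumerate}
For such a point and $\sigma\geq0$, put
\[
\alpha_j:=a_j(x_0),\qquad \Lambda_\sigma:=\operatorname{diag}\big(\alpha_j^{-n/2}e^{-\sigma/\alpha_j}I_{N_j}\big)_{j=1}^k .
\]

\begin{theorem}\label{T1}
Assume \eqref{hom}, and let the system be relatively bounded at an admissible point $x_0$. Then there is a norm on $\R^N$ for which all the matrices $\Lambda_\sigma h'(p)$, $\sigma\geq0$, $p\in\R^N$, are accretive. That is, the switched system
\[
\dot\xi=-\Lambda_{\sigma(t)}h'(p(t))\,\xi
\]
has a norm that does not increase under any switching.
\end{theorem}

Write $h_{ji}:=\partial h_j/\partial u_i\in\R^{N_j\times N_i}$. We say that $h$ is
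\begin{itemize}
\item \emph{strongly connected} if for each nonempty $\mathcal I\subsetneq\{1,\dots,k\}$ there are $j\in\mathcal I$ and $i\notin\mathcal I$ with $h_{ji}\not\equiv0$;
\item \emph{isotropic} if $h(Rp)=Rh(p)$ for all $R=\operatorname{diag}(R_1,\dots,R_k)$ with orthogonal $R_j\in\R^{N_j\times N_j}$;
\item \emph{cooperative} if all $N_j=1$ and $h_{ji}\leq0$ for $i\neq j$;
\item \emph{diagonally dominant} if there is $\rho\in\R_+^k$ such that
\begin{equation}\label{DD}
\sum_{i\neq j}\rho_i\,|h_{ji}(p)^\top\eta|\leq\rho_j\,\eta\cdot h_{jj}(p)\eta
\end{equation}
for all $j$, all $p\in\R^N$ and all unit vectors $\eta\in\R^{N_j}$.
\end{itemize}
For scalar subsystems, isotropy means that $h_j$ is odd in $u_j$ and even in the other variables, and \eqref{DD} is the small-gain type condition $\sum_{i\neq j}\rho_i|h_{ji}|\leq\rho_jh_{jj}$.

\begin{theorem}\label{T2}
Let $h$ satisfy \eqref{hom}, be strongly connected, and be isotropic or cooperative. Let $x_0$ be an admissible point at which $a_1(x_0),\dots,a_k(x_0)$ are pairwise distinct. Then the following are equivalent:
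\begin{enumerate}[(i)]
\item $h$ is diagonally dominant;
\item the system is RLES;
\item the system is RKES;
\item the system is RES;
\item the system is relatively bounded at $x_0$.
\end{enumerate}
In that case \eqref{contr} holds with $\|\xi\|=\max_j|\xi_j|/\rho_j$.
\end{theorem}

\begin{remark}
Suppose that (i) fails, in case (B) or (C). Then two arbitrarily close boundary disturbances, supported on an arbitrarily small patch, drive the state from rest to arbitrarily distant values in an arbitrarily short time. The disturbances themselves are large; only their difference is small. Note also that (i) does not involve $n$, $\Omega$, $c_j$, $m_j$ or the values of the diffusivities.
\end{remark}

The restriction $n\geq2$ in case (C) cannot be removed. The next result does not require \eqref{hom}.

\begin{theorem}\label{T3}
Let $\Omega=(0,1)$, let the $a_j$ be constants, and let $(h(p)-h(\bar p))\cdot(p-\bar p)\geq0$ for all $p,\bar p$. Then the solutions of $(\Sigma_\partial)$ are global, and any two of them satisfy
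\[
\sup_{Q_T}|v-u|\leq C\Big(\sup_\Omega|v^0-u^0|+E_f+E_d\Big),
\]
with $C$ independent of $h$ and $T$. In particular, $(\Sigma_\partial)$ is RLES.
\end{theorem}

\section{Illustrative examples on relative stability in the sup-norm}\label{S3}

In this section $k\geq2$, and $a_1,\dots,a_k$ are pairwise distinct constants.

\subsection{A super-linear monotone damping}

\begin{proposition}\label{P3}
Let $h(u)=|u|^{r-1}u$ with $r>1$. Then $(\Sigma_\Omega)$ and $(\Sigma_\partial)$ are EISS. System $(\Sigma_\Omega)$ for $n\geq1$, and system $(\Sigma_\partial)$ for $n\geq2$, are RES if and only if
\begin{equation}\label{thr}
k\leq\Big(\frac{r+1}{r-1}\Big)^2 .
\end{equation}
For $n=1$, system $(\Sigma_\partial)$ is RLES for all $k$ and $r$.
\end{proposition}

\begin{proof}
EISS follows from Lemma~\ref{L2} with $w=u$ and $V=|u|^{r-1}I$. The last claim follows from Theorem~\ref{T3}, because $h$ is the gradient of a convex function.

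For $|p|=1$ we have $h'(p)=I+(r-1)pp^\top$, so $h$ is strongly connected. It is clearly isotropic. Let $\hat\eta\in\R^N$ have $j$-th block $\eta$ and all other blocks zero. Condition \eqref{DD} says that
\[
\hat\eta\cdot h'(p)\zeta=\rho_j+(r-1)(p\cdot\hat\eta)(p\cdot\zeta)\geq0
\]
whenever $|p|=1$, $\zeta_j=\rho_j\eta$, and $|\zeta_i|=\rho_i$ for all $i$. The minimum of $(p\cdot\hat\eta)(p\cdot\zeta)$ over unit $p$ is $\frac12(\hat\eta\cdot\zeta-|\zeta|)=\frac12(\rho_j-|\rho|)$. So \eqref{DD} means that $(r+1)\rho_j\geq(r-1)|\rho|$ for all $j$. The largest possible value of $\min_j\rho_j/|\rho|$ is $k^{-1/2}$. Hence $h$ is diagonally dominant exactly when \eqref{thr} holds, and Theorem~\ref{T2} applies.
\end{proof}

\begin{remark}
The cubic damping tolerates four diffusivities, the quintic two, and $|u|^6u$ fails already for two. At $r=1+\frac2n$, the largest growth allowed in \cite{ZZD}, condition \eqref{thr} reads $k\leq(n+1)^2$. So the scalar theorem of \cite{ZZD} does not extend to monotone systems even within that growth range. The example also shows that EISS does not imply RES for such systems.
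\end{remark}

\begin{remark}
The instability cannot be seen on steady states. Let $w$ be the difference of two classical steady states, with $h$ monotone. At a maximum point of $\sum_ja_j|w_j|^2$, the equation or the boundary condition gives $|w|\leq\max\{E_f/\underline c,E_d/\underline m\}$. Hence this bound, multiplied by $(\max_ja_j/\min_ja_j)^{1/2}$, holds throughout $\Omega$.
\end{remark}

\subsection{Cubic equations with a variable interaction strength}

\begin{proposition}
Let all $N_j=1$ and $h_j(u)=\big(u_j^2+\beta\sum_{i\neq j}u_i^2\big)u_j$ with $\beta>0$. Then $(\Sigma_\Omega)$ for $n\geq1$, and $(\Sigma_\partial)$ for $n\geq2$, are RES if and only if $\beta\leq3/(k-1)$.
\end{proposition}

\begin{proof}
The map $h$ is isotropic and strongly connected. The weights satisfying \eqref{DD} form a convex cone that is invariant under permutations, so it suffices to test $\rho=(1,\dots,1)$. The condition is then
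\[
2\beta|p_j|\sum_{i\neq j}|p_i|\leq3p_j^2+\beta\sum_{i\neq j}p_i^2 .
\]
The worst case is that of equal $|p_i|$, $i\neq j$, which gives $\beta^2(k-1)\leq3\beta$. Now apply Theorem~\ref{T2}.
\end{proof}

\section{Application to nonlinear parabolic cascade systems}\label{S4}

In the cascades of \cite{ZZD}, each subsystem is driven linearly by the previous one, and the closed loop is stable under a small-gain condition. We replace the linear links by power laws. Let $k\geq2$, all $N_j=1$, and
\begin{equation}\label{casc}
h_j(u)=\varphi(u_j)-\gamma_j\varphi(u_{j-1}),\qquad \varphi(s):=|s|^{r-1}s,\quad r>1,\quad\gamma_j>0,
\end{equation}
with indices modulo $k$. The $a_j$ are constants, not necessarily distinct, and $c_j$ and $m_j$ do not depend on $j$. Put $\gamma:=(\gamma_1\cdots\gamma_k)^{1/k}$.

\begin{proposition}
Consider $(\Sigma_\Omega)$ for $n\geq1$, or $(\Sigma_\partial)$ for $n\geq2$, with the coupling \eqref{casc}.
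\begin{enumerate}[(i)]
\item If $\gamma\leq1$, the system is EISS for all diffusivities.
\item The system is RES if and only if $\gamma\leq1$ and $a_1=\dots=a_k$. It is then RLES.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $g_j:=\gamma_j^{1/r}$. Then
\[
h_j(u)=\varphi(u_j)-\varphi(g_ju_{j-1})=\theta_j(u)(u_j-g_ju_{j-1})
\]
with continuous $\theta_j\geq0$. Since $g_1\cdots g_k\leq1$, there is $\rho\in\R_+^k$ with $g_j\rho_{j-1}\leq\rho_j$ for all $j$. So $h(u)=V(u)u$, where $V(u)$ is accretive for $\max_j|\xi_j|/\rho_j$, and Lemma~\ref{L2} applies.

(ii) Let $\mathsf e_j$ be the coordinate vectors. The $j$-th column of $h'(p)$ is $\varphi'(p_j)(\mathsf e_j-\gamma_{j+1}\mathsf e_{j+1})$.

Suppose that $\gamma\leq1$ and the $a_j$ are equal. Choose $b_j>0$ with $b_{j+1}\gamma_{j+1}=\gamma b_j$. Then $h'(p)$ is accretive for the norm $\sum_jb_j|\xi_j|$. We regard the cascade as one subsystem with state in $\R^k$ and apply Proposition~\ref{P2}.

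Conversely, let the system be RES, and take the norm of Theorem~\ref{T1}. If the $a_j$ are not all equal, then $a_{j-1}<a_j$ for some $j$. As $\sigma\to\infty$,
\[
e^{\sigma/a_j}\Lambda_\sigma h'(\mathsf e_{j-1})\longrightarrow-r\gamma_ja_j^{-n/2}\,\mathsf e_j\mathsf e_{j-1}^\top .
\]
The limit must be accretive, which is impossible for a nonzero nilpotent matrix. So the $a_j$ are equal, and $h'(1,\dots,1)$ is accretive. It has the eigenvalue $r(1-\gamma)$, whence $\gamma\leq1$.
\end{proof}

\begin{remark}
The nilpotent limit uses only one link. Thus, also in an open-loop cascade ($\gamma_1=0$), RES fails as soon as one subsystem drives a faster one, however small the gain of that link is.
\end{remark}

\section{Concluding remarks}\label{S5}

Under the hypotheses of Theorem~\ref{T2} there is no intermediate behavior. Either the system contracts in a weighted maximum norm, or it has no finite relative gain on any time interval. Two questions remain open. For couplings that are neither isotropic nor cooperative, we do not know an exact criterion between the necessary condition of Theorem~\ref{T1} and the sufficient one of Proposition~\ref{P2}. For $(\Sigma_\Omega)$ with $f\equiv0$, we have not decided whether diagonal dominance is still necessary under the Dirichlet condition, or when $n=1$.

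\appendix
\section{Proofs of main results}

We begin with two linear estimates.

\begin{lemma}\label{L1}
Let $z$ be a scalar solution of $\sL_j[z]=F$, $\sB_j[z]=D$ on $[t_0,t_1]$. Then
\begin{equation}\label{E1}
|z|\leq\max\big\{\sup|z(\cdot,t_0)|,\ \sup|F|/\underline c,\ \sup|D|/\underline m\big\}.
\end{equation}
Suppose that $z(\cdot,t_0)=0$, that $t_1-t_0\leq\lambda^{-2}$ with $\lambda\geq1$, and that $D=0$ in the Dirichlet case. Then
\begin{equation}\label{E2}
|z|\leq\lambda^{-2}\sup|F|+C\lambda^{-1}\sup|D|,
\end{equation}
where $C$ depends only on $\Omega$ and $a_j$.
\end{lemma}

\begin{proof}
For \eqref{E1}, compare with constants. For \eqref{E2}, take a smooth $\varrho\geq0$ on $\overline\Omega$ with $\varrho=0$ and $\partial_\nu\varrho=-1$ on $\partial\Omega$. Put $b:=\lambda^{-1}e^{-\lambda\varrho}+C_1\lambda(t-t_0)$. For large $C_1$, independent of $\lambda$, we have $\sL_j[b]\geq0$. Moreover $\partial_\nu b=1$ and $0\leq b\leq(1+C_1)/\lambda$. Compare $\pm z$ with $(t-t_0)\sup|F|+b\sup|D|/\min a_j$.
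\end{proof}

\begin{lemma}\label{L2}
Let $\|\cdot\|$ be a norm as in Proposition~\ref{P2}, and let $V\in C(\overline{Q_T};\R^{N\times N})$ take accretive values. Let $w$ solve $\sL[w]+Vw=F$, $\sB[w]=D$, or, in the Robin case, $\sL[w]=F$, $\sB[w]+Vw=D$. Then, for $0\leq\omega<\underline c$,
\[
\sup_\Omega\|w(\cdot,T)\|\leq\max\Big\{e^{-\omega T}\sup\|w(\cdot,0)\|,\ \frac{\sup\|F\|}{\underline c-\omega},\ \frac{\sup\|D\|}{\underline m}\Big\}.
\]
\end{lemma}

\begin{proof}
Put $W:=e^{\omega(t-T)}w$ and $S:=\sup_{Q_T}\|W\|$. For $K\geq1$, the bound $\|e^{-V/K}\|\leq1$ gives $\|KI-V\|\leq K+C/K$. In the first case,
\[
\sL[W]+(K-\omega)W=(KI-V)W+e^{\omega(t-T)}F .
\]
Apply \eqref{E1}, with $c_j+K-\omega$ in place of $c_j$, to $\psi(W_j)$ for every $j$ and every linear functional $\psi$ of norm one on $(\R^{N_j},\|\cdot\|_j)$. This gives
\[
S\leq\max\Big\{e^{-\omega T}\sup\|w(\cdot,0)\|,\ \frac{(K+C/K)S+\sup\|F\|}{K+\underline c-\omega},\ \frac{\sup\|D\|}{\underline m}\Big\}.
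\]
If $S$ exceeds the first and third entries, then $(\underline c-\omega)S\leq CS/K+\sup\|F\|$, and we let $K\to\infty$. In the second case, add $K$ to $m_j$ instead of $c_j$ and argue in the same way.
\end{proof}

\paragraph{Proof of Propositions~\ref{P1} and \ref{P2}.}
Move $h(u)$ to the right-hand side and solve the linear problem. By Lemma~\ref{L1}, the resulting map is a contraction of the closed unit ball of $C(\overline{Q_\tau};\R^N)$ centered at the solution for $h=0$, provided that $\tau$ is small in terms of the sup-norms of the data. This gives Proposition~\ref{P1}.

For Proposition~\ref{P2}, apply Lemma~\ref{L2} to $w=v-u$ and $V=\int_0^1h'(u+\theta w)\dd\theta$. Taking $u=0$ shows that all solutions are global. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{T1}.}
Let $O,T,\delta,L$ be as in Definition~\ref{D2}. We may shrink $O$. A \emph{pair} is a couple $(u,v)$ of solutions as in that definition. The central object is the compact set
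\[
\mathcal R:=\overline{\{(v-u)(x_0,T):\ (u,v)\text{ is a pair}\}}\subset\{\xi\in\R^N:|\xi|\leq L\}.
\]
We will show that the convex hull of $\mathcal R\cup(-\mathcal R)$ is the unit ball of the required norm. There are six steps.

\medskip\noindent\emph{Step 1: rescaling at $(x_0,T)$.}
Let $\mathbb H:=\R^n$ in case (A), and $\mathbb H:=\{y=(y',y_n):y_n>0\}$ in cases (B) and (C). Choose a smooth chart $\Phi:O\to\R^n$ such that $\Phi(x_0)=0$, $\Phi'(x_0)$ is orthogonal, and $\Phi(O\cap\Omega)=\Phi(O)\cap\mathbb H$. In case (A) we take $O\subset\Omega$ and $\Phi(x)=x-x_0$. Fix $\chi\in C_c^\infty(O;[0,1])$ with $\chi=1$ near $x_0$. For large $\lambda$ and a function $Z(y,s)$, $0\leq s\leq1$, put
\[
Z^\lambda(x,t):=\chi(x)\,Z\big(\lambda\Phi(x),\,1-\lambda^2(T-t)\big),\qquad t\in J_\lambda:=[T-\lambda^{-2},T],
\]
and $Z^\lambda:=0$ for earlier $t$.

Call $Z$ a \emph{profile} if $Z,Z_s,\nabla Z,\nabla^2Z$ are continuous on $\overline{\mathbb H}\times[0,1]$, vanish for $s$ near $0$, and decay faster than every power of $|y|$. On the support of $\chi$ we have $|x-x_0|\leq C|y|/\lambda$, where $y=\lambda\Phi(x)$. Hence $a_j\Phi'\Phi'^\top=\alpha_jI+O(|y|/\lambda)$, and on the boundary $a_j\Phi'\nu=(0,\dots,0,-\alpha_j)+O(|y|/\lambda)$. So every profile satisfies, uniformly in $(x,t)$,
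\begin{equation}\label{cons}
\sL_j[Z^\lambda]=\lambda^2(Z_s-\alpha_j\Delta Z)^\lambda+O(\lambda),\qquad
\sB_j[Z^\lambda]=\lambda(-\alpha_j\partial_{y_n}Z)^\lambda+O(1).
\end{equation}
In case (A) the second relation is replaced by $\sB_j[Z^\lambda]=0$.

In cases (B) and (C) we will use the single-layer potential
\begin{equation}\label{SL}
Z(y,s)=\int_0^s(\pi\alpha_j\tau)^{-1/2}e^{-y_n^2/(4\alpha_j\tau)}\big(e^{\alpha_j\tau\Delta'}D(\cdot,s-\tau)\big)(y')\dd\tau .
\end{equation}
Here $\Delta'$ is the Laplacian in $y'$, and the density $D$ is smooth, rapidly decreasing with all derivatives, and zero for $s$ near $0$. The function $Z$ solves $Z_s=\alpha_j\Delta Z$ in $\mathbb H$, with $-\alpha_j\partial_{y_n}Z=D$ on $\partial\mathbb H$. It is a profile: derivatives in $(y',s)$ fall on $D$, the first normal derivative is continuous up to $\partial\mathbb H$, and $\partial_{y_n}^2Z=\alpha_j^{-1}Z_s-\Delta'Z$.

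We now introduce a notation common to the three cases. Let $\mathcal S_\lambda g$ be the solution $z$ on $J_\lambda$, with zero initial value, of
\[
\begin{array}{lll}
\sL[z]=\lambda^2g,\quad \sB[z]=0, & \text{in cases (A), (B);} & \text{here }\ell:=2,\ \mathbb X:=\overline{\mathbb H};\\[2pt]
\sL[z]=0,\quad \sB[z]=\lambda g, & \text{in case (C);} & \text{here }\ell:=1,\ \mathbb X:=\partial\mathbb H.
\end{array}
\]
By \eqref{E2}, on every initial segment of $J_\lambda$,
\begin{equation}\label{Sb}
\sup|\mathcal S_\lambda g|\leq C\sup|g| .
\end{equation}
With $\iota:=1$ in case (A) and $\iota:=2$ otherwise, put
\[
G(y,s):=\iota\operatorname{diag}\Big(\big(4\pi\alpha_j(1-s)\big)^{-n/2}e^{-|y|^2/(4\alpha_j(1-s))}I_{N_j}\Big)_{j=1}^k .
\]
This function is integrable over $\mathbb X\times(0,1)$, with surface measure in case (C). We claim that
\begin{equation}\label{lim}
\lim_{\lambda\to\infty}(\mathcal S_\lambda F^\lambda)(x_0,T)=\int_0^1\!\!\int_{\mathbb X}GF\dd y\dd s
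\end{equation}
for every $F\in C(\mathbb X\times[0,1];\R^N)$ that vanishes at $s=0$ and tends to zero uniformly as $|y|\to\infty$.

By \eqref{Sb} and density, we may assume that $F$ is smooth, compactly supported and zero for $s$ near $0$. In case (B) we may also assume that its even extension in $y_n$ is smooth. In cases (A) and (B), let $Z_j$ be the heat potential on $\R^n$, with diffusivity $\alpha_j$, of $F_j$ or of its even extension. In case (C), define $Z_j$ by \eqref{SL} with $D=F_j$. Then $Z$ is a profile, and $Z(0,1)$ is the right-hand side of \eqref{lim}. By \eqref{cons} and \eqref{E2}, $\mathcal S_\lambda F^\lambda-Z^\lambda=O(1/\lambda)$. Since $Z^\lambda(x_0,T)=Z(0,1)$, the claim follows.

\medskip\noindent\emph{Step 2: adding a pulse.}
A \emph{pulse} is an $\R^N$-valued profile $P$ which, in cases (B) and (C), also satisfies $\partial_sP_j=\alpha_j\Delta P_j$ for all $j$. Fix a pulse. In Steps 2--4, the constants $C$ may depend on the system, on $\Phi$, $\chi$, $P$ and $L$, but not on the solutions considered.

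Let $u$ be a solution on $[0,T]$ with zero initial value and a localized disturbance. Let $M>0$ satisfy $M\geq\sup|u|$, and put
\[
\varepsilon:=M^{r-1}\lambda^{-\ell}.
\]
Add $M\sL[P^\lambda]$ to $f$ in case (A), and add $M\sB[P^\lambda]$ to $d$ in cases (B) and (C). The new disturbance is continuous and localized. The corresponding maximal solution $\tilde u$ equals $u$ up to the time $T-\lambda^{-2}$. After that time write
\[
\tilde u=u+M(P^\lambda+q).
\]
Subtracting the equations and using \eqref{hom}, we obtain
\[
q=-\varepsilon\,\mathcal S_\lambda\big[h(u/M+P^\lambda+q)-h(u/M)\big]+q_\lambda .
\]
Here $q_\lambda=0$ in case (A). In the other cases, $q_\lambda$ solves $\sL[q_\lambda]=-\sL[P^\lambda]$, $\sB[q_\lambda]=0$, with zero initial value. Since $P$ is a pulse, \eqref{cons} and \eqref{E2} give $|q_\lambda|\leq C/\lambda$. Therefore, as long as $|q|\leq1$,
\begin{equation}\label{q}
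|q|\leq C(\varepsilon+\lambda^{-1}).
\end{equation}
If the right-hand side is less than $1$, then by continuity and Proposition~\ref{P1}, $\tilde u$ exists on $[0,T]$ and \eqref{q} holds on all of $J_\lambda$.

\medskip\noindent\emph{Step 3: $\mathcal R$ spans $\R^N$.}
Apply Step 2 with $u=0$ and $M=\lambda^{-3}$. Then $\varepsilon\to0$ as $\lambda\to\infty$, and the added disturbance is $O(1/\lambda)$. So $(0,\tilde u)$ is a pair for large $\lambda$, and $\tilde u(x_0,T)/M\to P(0,1)$ by \eqref{q}. Hence $P(0,1)$ lies in the linear span of $\mathcal R$.

Every coordinate vector is of the form $P(0,1)$. This is clear in case (A). In the other cases, use \eqref{SL} in one coordinate, with a suitably normalized density $D\geq0$. It follows that the convex hull of $\mathcal R\cup(-\mathcal R)$ is the closed unit ball of a norm $\|\cdot\|_*$.

\medskip\noindent\emph{Step 4: the effect of a pulse on a pair.}
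Put
\[
B_P:=\int_0^1\!\!\int_{\mathbb X}G(y,s)\,h'(P(y,s))\dd y\dd s .
\]
We prove that
\begin{equation}\label{tan}
\sup_{\xi\in\mathcal R}\operatorname{dist}\big((I-\varepsilon B_P)\xi,\mathcal R\big)=o(\varepsilon)\qquad\text{as }\varepsilon\to0^+ .
\end{equation}
Fix a pair $(u,v)$, and put $w:=v-u$ and $\xi:=w(x_0,T)$. Fix $\varepsilon>0$ with $C\varepsilon<\frac12$, where $C$ is the constant in \eqref{q}. Take $M:=(\varepsilon\lambda^\ell)^{1/(r-1)}$, so that $M\to\infty$ as $\lambda\to\infty$. Below, $o(1)$ denotes terms that tend to zero uniformly in $(x,t)$ as $\lambda\to\infty$, for this fixed pair and this fixed $\varepsilon$.

Apply Step 2 to both $u$ and $v$, with the same $P$, $M$ and $\lambda$. The difference of the disturbances does not change. Hence $(\tilde u,\tilde v)$ is a pair for large $\lambda$, and $\tilde w:=\tilde v-\tilde u$ satisfies
\[
|\tilde w|\leq L,\qquad \tilde w(x_0,T)\in\mathcal R .
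\]
By \eqref{hom}, we have $h(\tilde v)-h(\tilde u)=\varepsilon\lambda^\ell V\tilde w$, where
\[
V:=\int_0^1h'\Big(\frac{\tilde u+\theta\tilde w}{M}\Big)\dd\theta .
\]
Consequently, on $J_\lambda$,
\begin{equation}\label{diff}
\tilde w-w=-\varepsilon\,\mathcal S_\lambda[V\tilde w]+\lambda^{-\ell}\mathcal S_\lambda[h(v)-h(u)]=-\varepsilon\,\mathcal S_\lambda[V\tilde w]+o(1).
\end{equation}
By \eqref{q}, the argument of $h'$ in $V$ differs from $P^\lambda$ by at most $C\varepsilon+o(1)$. Let $\varpi$ be a continuous increasing modulus of continuity of $h'$ on the ball of radius $\sup|P|+1$. Then
\[
|V-h'(P^\lambda)|\leq\varpi(C\varepsilon)+o(1).
\]
In particular $|V\tilde w|\leq C$ for large $\lambda$, so \eqref{diff} and \eqref{Sb} give $|\tilde w-w|\leq C\varepsilon+o(1)$.

Next, $h'(P^\lambda)w-(h'(P)\xi)^\lambda=o(1)$. Indeed, near $(x_0,T)$ we have $\chi=1$ and $w$ is close to $\xi$. Outside any neighborhood of $x_0$, both terms tend to zero, because $P$ decays and $h'(0)=0$. Altogether,
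\[
\big|V\tilde w-(h'(P)\xi)^\lambda\big|\leq C\big(\varepsilon+\varpi(C\varepsilon)\big)+o(1).
\]
Insert this in \eqref{diff}, and use \eqref{Sb} and \eqref{lim} with $F=h'(P)\xi$. We obtain
\[
\limsup_{\lambda\to\infty}\big|\tilde w(x_0,T)-(I-\varepsilon B_P)\xi\big|\leq C\varepsilon\big(\varepsilon+\varpi(C\varepsilon)\big).
\]
The right-hand side does not depend on the pair, and the vectors $\xi$ that come from pairs are dense in $\mathcal R$. This proves \eqref{tan}.

\medskip\noindent\emph{Step 5: $B_P$ is accretive for $\|\cdot\|_*$.}
This is Nagumo's invariance argument. Let $\xi\in\mathcal R$, $t>0$, $l\in\mathbb N$ and $\varepsilon:=t/l$. By \eqref{tan}, the distances $\delta_i:=\operatorname{dist}((I-\varepsilon B_P)^i\xi,\mathcal R)$ satisfy
\[
\delta_0=0,\qquad \delta_{i+1}\leq(1+\varepsilon|B_P|)\delta_i+o(\varepsilon).
\]
So $\delta_l\leq e^{t|B_P|}\,l\,o(t/l)\to0$ as $l\to\infty$. Hence $e^{-tB_P}$ maps $\mathcal R$ into itself. It therefore maps the unit ball of $\|\cdot\|_*$ into itself.

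\medskip\noindent\emph{Step 6: choice of the pulses.}
Fix $\sigma\geq0$ and $p\in\R^N$. Choose $y_0$ with $|y_0|^2=\sigma$. In cases (B) and (C) we take $y_0\in\partial\mathbb H$, which is possible since $n\geq2$. Then
\[
G(y_0,\tfrac34)=\iota\pi^{-n/2}\Lambda_\sigma .
\]
The accretive matrices form a closed cone. So it suffices to show that $G(y_0,\frac34)h'(p)$ lies in the closure of the set of positive multiples of the matrices $B_P$.

In case (A), take $P=\psi(y,s)p$ with $0\not\equiv\psi\in C_c^\infty(\R^n\times(0,1))$. Then $B_P=\big(\iint|\psi|^{r-1}G\big)h'(p)$. Divide by $\iint|\psi|^{r-1}$ and shrink the support of $\psi$ to $(y_0,\frac34)$.

In cases (B) and (C), a pulse must solve the heat equations, and we localize it by tangential oscillation. Let $\phi\not\equiv0$ be a real Schwartz function on $\R^{n-1}$ with $\hat\phi\in C_c^\infty(\{|\zeta|>2\})$. Put
\[
H(z,\tau):=(\pi\tau)^{-1/2}e^{-z_n^2/(4\tau)}(e^{\tau\Delta'}\phi)(z'),\qquad \Theta(z):=\int_0^\infty H(z,\tau)\dd\tau .
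\]
Integration by parts in the Fourier integral gives $|(e^{\tau\Delta'}\phi)(z')|\leq C_le^{-2\tau}(1+|z'|)^{-l}$ for every $l$. Since $\tau+z_n^2/(4\tau)\geq z_n$, it follows that
\begin{equation}\label{H}
|H(z,\tau)|\leq C_l\,\tau^{-1/2}e^{-\tau}(1+|z|)^{-l},\qquad z\in\overline{\mathbb H}.
\end{equation}
The Fourier transform of $\Theta$ in $z'$ is $\hat\phi(\zeta)|\zeta|^{-1}e^{-|\zeta|z_n}$. Hence $A:=\int_{\mathbb X}|\Theta|^{r-1}\dd z$ is finite and positive in both cases.

For $0\not\equiv\psi\in C_c^\infty((0,\frac78))$, extended by zero, and $\kappa\geq1$, define
\[
P_j(y,s):=p_j\int_0^\infty H\big(\kappa(y-y_0),\tau\big)\,\psi\Big(s-\frac{\tau}{\alpha_j\kappa^2}\Big)\dd\tau .
\]
This is \eqref{SL} with $D=\alpha_j\kappa\,\phi(\kappa(y'-y_0'))\psi(s)p_j$, so $P$ is a pulse. By \eqref{H},
\[
|P(y_0+z/\kappa,s)|\leq C_l(1+|z|)^{-l},\qquad \lim_{\kappa\to\infty}P(y_0+z/\kappa,s)=\Theta(z)\psi(s)\,p .
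\]
We split the integral defining $B_P$ at $s=\frac{15}{16}$. For $s\geq\frac{15}{16}$, only $\tau\geq\alpha_j\kappa^2/16$ contributes to $P_j$, so $|P|\leq Ce^{-c\kappa^2}$ with some $c>0$. Since $G$ is integrable, this part of $B_P$ is exponentially small in $\kappa$. For $s\leq\frac{15}{16}$, the function $G$ is bounded and continuous, and $|h'(P)|\leq C|P|^{r-1}$. Substitute $y=y_0+z/\kappa$ and take $l>n/(r-1)$. Dominated convergence and \eqref{hom} give
\[
\lim_{\kappa\to\infty}\kappa^{\dim\mathbb X}B_P=A\Big(\int_0^1|\psi(s)|^{r-1}G(y_0,s)\dd s\Big)h'(p).
\]
Divide by $A\int|\psi|^{r-1}$ and shrink the support of $\psi$ to $\frac34$. This completes the proof. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{T2}.}
Assume (i), and let $\|\xi\|:=\max_j|\xi_j|/\rho_j$. If the maximum is attained at $j$, then \eqref{DD} gives $\xi_j\cdot(h'(p)\xi)_j\geq0$. So $\|\cdot\|$ does not increase along $\dot\xi=-h'(p)\xi$, and Proposition~\ref{P2} yields \eqref{contr} and (ii). The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(v) hold by definition. We prove (v)$\Rightarrow$(i) in three steps, with the norm $\|\cdot\|_*$ of Theorem~\ref{T1}. Number the subsystems so that $\alpha_1>\dots>\alpha_k$.

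\medskip\noindent\emph{Step 1: choice of the weights.}
For $\rho\in[0,\infty)^k$ put
\[
\Gamma_j(\rho):=\max_{|p|=1,\,|\eta|=1}\Big(\sum_{i\neq j}\rho_i|h_{ji}(p)^\top\eta|-\rho_j\,\eta\cdot h_{jj}(p)\eta\Big).
\]
We follow the classical fixed point proof of Perron's theorem. For large $K$, the continuous map $\rho\mapsto\Gamma(\rho)+K\rho$ sends $[0,\infty)^k\setminus\{0\}$ into itself. Brouwer's theorem, applied to its normalization on the simplex, gives $\rho\neq0$ and $\mu\in\R$ with $\Gamma(\rho)=\mu\rho$.

If $\rho_j=0$, then $\Gamma_j(\rho)=0$, so $h_{ji}\equiv0$ for every $i$ with $\rho_i>0$. Strong connectivity therefore implies $\rho\in\R_+^k$. If $\mu\leq0$, then \eqref{DD} holds by homogeneity, and we are done. Assume from now on that $\mu>0$.

\medskip\noindent\emph{Step 2: each subsystem can be pushed outward.}
Let $\Psi(\xi):=\min_j|\xi_j|/\rho_j$ in the isotropic case, and $\Psi(\xi):=\min_j\xi_j/\rho_j$ in the cooperative case. Let $\xi$ maximize $\Psi$ on the closed unit ball of $\|\cdot\|_*$. Then $\Psi_0:=\Psi(\xi)>0$ and $|\xi_i|\geq\Psi_0\rho_i$ for all $i$. Put $\mathcal I:=\{j:|\xi_j|=\Psi_0\rho_j\}$. We claim that for each $j\in\mathcal I$ there is $p^j\in\R^N$ with
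\begin{equation}\label{push}
\xi_j\cdot\big(h'(p^j)\xi\big)_j<0 .
\end{equation}
Let $(p,\eta)$ attain the maximum in $\Gamma_j(\rho)$. In the cooperative case all $\xi_i$ are positive, and $(h'(p)\xi)_j\leq-\Psi_0\Gamma_j(\rho)<0$. So $p^j:=p$ works.

In the isotropic case, put $\zeta_j:=|\xi_j|\eta$. For $i\neq j$, choose $\zeta_i$ with $|\zeta_i|=|\xi_i|$ and $\eta\cdot h_{ji}(p)\zeta_i=-|\xi_i|\,|h_{ji}(p)^\top\eta|$. Then
\[
\eta\cdot(h'(p)\zeta)_j\leq-\Psi_0\Gamma_j(\rho)<0 .
\]
There is a block diagonal orthogonal $R$ with $R\zeta=\xi$. Since $h'(Rp)=Rh'(p)R^\top$, the vector $p^j:=Rp$ satisfies \eqref{push}.

\medskip\noindent\emph{Step 3: all of them can be pushed outward at once.}
We construct a matrix $B$, accretive for $\|\cdot\|_*$, such that
\begin{equation}\label{all}
\xi_j\cdot(B\xi)_j<0\qquad\text{for all }j\in\mathcal I .
\end{equation}
Start from $B=0$ and run through $\mathcal I$ in decreasing order, that is, from the slowest subsystem to the fastest. At the index $j$, add to $B$ the accretive matrix
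\[
\theta\,e^{\sigma/\alpha_j}\Lambda_\sigma h'(p^j),\qquad\theta>0,\quad\sigma\geq0 .
\]
Its $j$-th block row does not depend on $\sigma$. By \eqref{push}, we can fix $\theta$ so large that the inequality in \eqref{all} holds at $j$. For $i>j$, the $i$-th block row carries the factor $e^{\sigma(1/\alpha_j-1/\alpha_i)}$, which tends to zero as $\sigma\to\infty$ because $\alpha_i<\alpha_j$. So, for large $\sigma$, the strict inequalities obtained earlier are preserved. This gives \eqref{all}.

By \eqref{all}, $|(e^{-tB}\xi)_j|>\Psi_0\rho_j$ for $j\in\mathcal I$ and small $t>0$. The same holds for $j\notin\mathcal I$ by continuity, and in the cooperative case all components stay positive. Thus $\Psi(e^{-tB}\xi)>\Psi_0$, while $\|e^{-tB}\xi\|_*\leq1$. This contradicts the choice of $\xi$. Hence $\mu\leq0$. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{T3}.}
Put $w:=v-u$, $F:=\bar f-f$ and $E:=\sup|w(\cdot,0)|+E_f+E_d$. The constants below do not depend on $h$ or $T$.

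\medskip\noindent\emph{Step 1: an interior bound.}
Test the equation with $w$. Monotonicity and the inequality $E|w|-\underline m|w|^2\leq E^2/(4\underline m)$ at both endpoints give
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|w\|_{L^2}^2+\underline c\,\|w\|_{L^2}^2\leq E\|w\|_{L^2}+\frac{E^2}{2\underline m}.
\]
Hence $\|w(\cdot,t)\|_{L^2}\leq CE$ for all $t$.

Let $b:=(2\max_j\sqrt{a_j})^{-1}$ and $b_0:=b\min_j\sqrt{a_j}$. Take $\chi\in C_c^\infty((0,1))$ with $\chi=1$ on $[b_0,1-b_0]$. On the real line,
\[
(\partial_t-a_j\partial_x^2)(\chi w_j)=\chi(F_j-c_jw_j)+a_j\chi''w_j-2a_j(\chi'w_j)_x .
\]
At time $\tau$, the heat kernel and its $x$-derivative have $L^2$-norms $C\tau^{-1/4}$ and $C\tau^{-3/4}$, and both are integrable near $\tau=0$. Duhamel's formula on $[\max\{0,t-1\},t]$ therefore gives $|w|\leq CE$ on $[b_0,1-b_0]\times[0,T]$.

\medskip\noindent\emph{Step 2: a bound near the endpoints.}
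Since the subsystems interact only at the endpoints, each can be rescaled separately. Put
\[
W_j(y,t):=a_j^{1/4}w_j(\sqrt{a_j}\,y,t),\qquad0\leq y\leq b .
\]
Then $\partial_tW_j-\partial_y^2W_j=a_j^{1/4}F_j-c_jW_j$, with the same diffusivity for all $j$. So
\[
W\cdot(W_t-W_{yy})\leq CE|W|-\underline c|W|^2 .
\]
At $y=0$, the choice of the factors $a_j^{1/4}$ and monotonicity give
\[
-W\cdot W_y=\sum_jw_j\cdot a_j\partial_\nu w_j\leq E|w|-\underline m|w|^2 .
\]
Choose $C_2$ so large that both right-hand sides are nonpositive where $|W|\geq C_2E$. Using Step 1, we may also require that $|W|\leq C_2E$ at $y=b$ and at $t=0$. Testing the weak form of the equation with $(|W|^2-C_2^2E^2)_+W$ yields
\[
\frac{\mathrm d}{\mathrm dt}\int_0^b\big(|W|^2-C_2^2E^2\big)_+^2\dd y\leq0 .
\]
Thus $|W|\leq C_2E$, and so $|w|\leq CE$ on $[0,b_0]\times[0,T]$. The endpoint $x=1$ is treated in the same way. This proves the estimate. Taking $u=0$ and using Proposition~\ref{P1}, we see that all solutions are global. \hfill$\blacksquare$

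\end{document}
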